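# MetaAugment as Perturbed SGD: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

MetaAugment (Zhou et al. 2021) trains a task network together with a policy network that weights augmented samples. Its convergence theorem was proved through a Hessian estimate and two stochastic descent arguments, one for each network. We give a self-contained proof with one Taylor expansion and one telescoping sum. The validation statement follows from the Lipschitz constant of the look-ahead step. The same constant shows that each iteration is a small perturbation of ordinary stochastic gradient descent (SGD), which gives the training statement. The proof uses fewer assumptions and improves both rates. With one more inequality it covers a shared feature extractor and halves the original bias term.

## 1 Introduction

Augmentation policies for image recognition can be learned from data (Cubuk et al. 2019). MetaAugment (Zhou et al. 2021) makes the policy depend on the sample: a policy network weights the loss of each augmented image, and is trained by differentiating a validation loss through one look-ahead step of the task network. The main theorem of Zhou et al. says that the time-averaged squared gradients of both the validation loss and the weighted training loss tend to zero.

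Their proof treats the two networks as two optimization processes. It first bounds the Hessian of the look-ahead validation loss. It then splits the change of each loss in two, expands all four pieces to second order, and tracks two noise sequences through two telescoping sums.

In this paper, we show that most of this work can be removed. Let $\alpha$ be the look-ahead step size and $\beta$ the policy step size. The policy affects the validation loss only through a step of size $\alpha$, so the policy gradient is $O(\alpha)$ on every run. This already implies the validation statement. It also shows that one iteration differs by $O(\alpha\beta)$ from an SGD step in which the policy stays still. The usual descent computation for SGD then proves the training statement.

The paper makes three contributions:

1) We prove both convergence theorems of Zhou et al. at full strength, with no Hessian estimate, no descent argument for the policy, and no noise decomposition.

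2) The same argument applies to arbitrary constant step sizes and gives better bounds under fewer assumptions (Table 1).

3) Two examples show that our training rate is sharp for the original step sizes and that a bias is unavoidable when features are shared.

## 2 Related Work

**Meta-Learned Reweighting.** Ren et al. (2018) learn sample weights through a look-ahead step, and Meta-Weight-Net (Shu et al. 2019) produces the weights with a network. The analysis of Meta-Weight-Net proves that the look-ahead loss is smooth and then runs a descent argument on it. Zhou et al. adapt this scheme, and versions of it appear in Ghosh and Lan (2021), Shu et al. (2022) and Yuan et al. (2026). The original proof is the only earlier proof of the MetaAugment theorem that we know.

The $O(\alpha)$ bound on the policy gradient is not new. It is the first half of Lemma 1 of Zhou et al., who use it to control terms in their training estimate. Measurements consistent with this scaling are reported for the method of Ren et al. in *Silent Unpairing* (2026). We rederive the bound and observe that it replaces the whole validation analysis and all treatment of the validation noise.

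**Stochastic Gradient Methods.** Our descent computation is the standard one for nonconvex SGD (Ghadimi and Lan 2013), in the bounded-gradient form given by Reddi et al. (2016, Appendix A). Gradient steps with small errors are studied by Bertsekas and Tsitsiklis (2000) and Ajalloeian and Stich (2020). Treating a slow variable as fixed is the principle of two-time-scale stochastic approximation (Borkar 1997). For shared features, we separate the change of the weights from the change of the losses, as Zhou et al. do. Li and Wai (2024) use such a separation for decision-dependent distributions and obtain a similar bias. Our proofs invoke no result from these papers.

## 3 Methodology

### 3.1 Weighted Training Problem

Let $z$ denote a training example together with a transformation and its magnitudes, and let $\mathbb E_z$ be the average under a fixed law $\mu$. In Zhou et al., $\mu$ chooses the example and the operator uniformly and then draws the magnitudes. Any $\mu$ is allowed here.

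The task network has parameters $w$ and loss $L_z(w)$ on $z$. The policy network has parameters $\theta$ and gives $z$ the weight $P_z(w,\theta)$. The weighted training loss is

$$
\mathcal L^{tr}(w,\theta)=\mathbb E_z\big[P_z(w,\theta)L_z(w)\big],
$$

and $\mathcal L^{val}(w)$ is the mean loss on the validation set.

If the policy has its *own* feature extractor, $P_z$ does not depend on $w$. If the extractor is *shared*, it does. In both cases, as in Zhou et al., the training gradient is taken with the weights held fixed:

$$
\nabla_w\mathcal L^{tr}(w,\theta)=\mathbb E_z\big[P_z(w,\theta)\nabla L_z(w)\big].
$$

In the first case this is the ordinary gradient, since assumptions (A1) and (A3) below permit differentiation under $\mathbb E_z$.

### 3.2 MetaAugment Algorithm

Iteration $t$ draws a batch $B_t$ of augmented samples and a validation batch with mean loss $\mathcal L^{val}_t$. Write the batch gradient and the full gradient as

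$$
g_t(\theta)=\frac1{|B_t|}\sum_{z\in B_t}P_z(w_t,\theta)\nabla L_z(w_t),
\qquad
G_t(\theta)=\nabla_w\mathcal L^{tr}(w_t,\theta).
$$

The updates are

$$
\begin{aligned}
\hat w_t(\theta)&=w_t-\alpha\, g_t(\theta),\\
\theta_{t+1}&=\theta_t-\beta\,\nabla_\theta\mathcal L^{val}_t(\hat w_t(\theta_t)),\\
w_{t+1}&=w_t-\gamma\, g_t(\theta_{t+1}).
\end{aligned}
$$

The batch size is fixed, and given the past, each member of $B_t$ has law $\mu$. The members need not be independent, so they may share examples or transformations. The only consequence we use is

$$
\mathbb E\big[g_t(\theta_t)\mid w_t,\theta_t\big]=G_t(\theta_t). \tag{1}
$$

This is the algorithm for which Zhou et al. prove their theorems, in their appendix "Analysis on MetaAugment". Their implementation also learns $\alpha$, adapts the sampler and normalizes the weights within a batch. These additions are outside both their analysis and ours.

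### 3.3 Convergence Analysis

We assume the following bounds for all samples and all parameters.

- **(A1)** Each training and validation sample loss is differentiable, with gradient of norm at most $\rho_1$. Each $\nabla L_z$ is $\rho_2$-Lipschitz.
- **(A2)** $P_z$ is differentiable in $\theta$, and $\|\nabla_\theta P_z\|\le\delta_1$.
- **(A3)** $|P_z|\le C_1$ and $|L_z|\le C_2$.

The two quantities to be bounded are

$$
V_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\big\|\nabla_\theta\mathcal L^{val}(\hat w_t(\theta_t))\big\|^2,
\qquad
W_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\big\|\nabla_w\mathcal L^{tr}(w_t,\theta_{t+1})\big\|^2 .
$$

Zhou et al. take constants $c,c',c''>0$ and step sizes

$$
\alpha=\frac{c\log T}{T},\qquad
\beta=\sqrt{\frac{c'\log\log T}{T}},\qquad
\gamma=\frac{c''\log T}{T}. \tag{2}
$$

Their Theorem 1 states that, for a policy with its own feature extractor,

$$
V_T=O\!\left(\frac{\log T}{\sqrt{T\log\log T}}\right)
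\qquad\text{and}\qquad W_T\to0 .
$$

Besides (A1)–(A3), it assumes a bounded policy Hessian, smooth validation losses, bounded batch variances and two inequalities on the step sizes. We use none of these.

Below, $O(x)$ denotes a scalar or vector of norm at most $Kx$. The constant $K$ depends only on the constants in the assumptions, and on $c,c',c''$ when (2) is used. In particular, it does not depend on $t$, $T$ or the batches.

**Theorem 1.** *Assume (A1)–(A3), and let $P_z$ be independent of $w$. For all $\alpha,\beta,\gamma>0$ and $T\ge1$,*

$$
\big\|\nabla_\theta\mathcal L^{val}(\hat w_t(\theta_t))\big\|\le\alpha\delta_1\rho_1^2
\quad\text{for every } t \text{ and every run}, \tag{3}
$$

$$
W_T\le\frac{2C_1C_2}{\gamma T}+O\!\left(\gamma+\frac{\alpha\beta}{\gamma}\right). \tag{4}
$$

*With the step sizes (2), $V_T=O\big((\log T)^2/T^2\big)$ and $W_T=O(1/\log T)$.*

Both conclusions of the original theorem follow. For a shared extractor, Theorem 2 of Zhou et al. keeps their bound on $V_T$ and gives $W_T\le2\rho_1\tilde\delta_1C_1C_2+o(1)$, with $\tilde\delta_1$ as below. The next result implies it.

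**Theorem 2.** *Assume (A1)–(A3), and let $P_z$ be differentiable in $w$ with $\|\nabla_wP_z\|\le\tilde\delta_1$. Then (3) holds, and (4) holds with $\rho_1\tilde\delta_1C_1C_2$ added to its right side. With the step sizes (2), $V_T=O\big((\log T)^2/T^2\big)$ and*

$$
W_T\le\rho_1\tilde\delta_1C_1C_2+O(1/\log T).
$$

The complete proofs are in the Appendix. Table 1 compares them with the original ones.

**Table 1.** The two analyses, with rates for the step sizes (2). The earlier rate for $W_T$ is taken from the proof in Zhou et al.

| | Zhou et al. | This paper |
|---|---|---|
| Hessian estimate for the look-ahead loss | needed | none |
| Second-order expansions | 4 | 1 |
| Telescoping sums | 2 | 1 |
| Noise sequences tracked | 2 | 0 |
| $V_T$ | $O(\log T/\sqrt{T\log\log T})$ | $O((\log T)^2/T^2)$ |
| $W_T$, own extractor | $O(\log\log T/\log T)$ | $O(1/\log T)$ |
| Bias, shared extractor | $2\rho_1\tilde\delta_1C_1C_2$ | $\rho_1\tilde\delta_1C_1C_2$ |

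The comparison with SGD also closes a gap. The original proof treats $g_t(\theta_{t+1})-G_t(\theta_{t+1})$ as centered noise. It need not be centered, because $\theta_{t+1}$ is computed from $B_t$. We use unbiasedness only at $\theta_t$, which is determined before $B_t$ is drawn.

## 4 Examples

The following examples are not needed for the proofs. In both, $w$ is a scalar, the only transformation is the identity, and the validation loss is $1+\sin w$.

**Sharpness of the Training Rate.** Take one training sample with $L(w)=1+\sin w$ and $P\equiv1$, and start at $w_0=0$. Then $w_{t+1}=w_t-\gamma\cos w_t$, so $|w_t|\le\gamma t$. For the first $\lceil1/\gamma\rceil$ indices we have $|w_t|<1$, and hence $\cos^2w_t>1/4$. Thus $W_T\ge1/(4\gamma T)$ whenever $\gamma T\ge1$. Under (2) this lower bound is $1/(4c''\log T)$, which matches Theorem 1.

**Necessity of a Bias.** Let $z$ be uniform on $\{0,2\pi/3,4\pi/3\}$. From the shared feature $(\sin(w+z),\cos(w+z))$, form

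$$
L_z(w)=1+\sin(w+z),\qquad P_z(w,\theta)=\tfrac14\big(2+\cos(w+z)\big).
$$

The losses are nonnegative and the weights lie in $(0,1)$. The assumptions of Theorem 2 hold, as do those of Zhou et al. for large $T$. Since $\mathbb E_z\cos(w+z)=0$ and $\mathbb E_z\cos^2(w+z)=1/2$, the training gradient equals $1/8$ everywhere. Hence $W_T=1/64$ for every $T$ and all step sizes.

## 5 Conclusions

The convergence of MetaAugment follows from a Lipschitz bound on the look-ahead step and the usual SGD computation. The short proof also shows how little the validation statement says about learning: the bound (3) holds at every $\theta$, trained or not. Moreover, under (2) the policy parameters travel a total distance of at most $T\alpha\beta\delta_1\rho_1^2$, which tends to zero. Explaining the gains in the experiments of Zhou et al., which use other step sizes, will need a different kind of guarantee.

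## Appendix A: Analysis of the Algorithm

### A.1 Proof of Theorem 1

Averaging preserves bounds and Lipschitz constants, so (A1)–(A3) give:

- **(a)** $g_t$ and $G_t$ have norm at most $C_1\rho_1$ and are $\delta_1\rho_1$-Lipschitz in $\theta$.
- **(b)** $|\mathcal L^{tr}|\le C_1C_2$, and $\mathcal L^{tr}$ is $C_1\rho_1$-Lipschitz in $w$ and $\delta_1C_2$-Lipschitz in $\theta$.
- **(c)** $\nabla_w\mathcal L^{tr}$ is $C_1\rho_2$-Lipschitz in $w$.

**Validation loss.** By (a), the map $\hat w_t$ is $\alpha\delta_1\rho_1$-Lipschitz. Both $\mathcal L^{val}$ and $\mathcal L^{val}_t$ are $\rho_1$-Lipschitz, so their compositions with $\hat w_t$ have gradients of norm at most $\alpha\delta_1\rho_1^2$. For $\mathcal L^{val}$, this is (3).

**Training loss.** We may assume $\gamma\le1$, since otherwise (a) gives $W_T\le C_1^2\rho_1^2=O(\gamma)$. The bound just proved for $\mathcal L^{val}_t$, followed by (a), gives

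$$
\theta_{t+1}=\theta_t+O(\alpha\beta),\qquad
w_{t+1}=w_t-\gamma g_t(\theta_t)+O(\alpha\beta). \tag{5}
$$

Put $F_t=\mathcal L^{tr}(w_t,\theta_t)$. Then

$$
\begin{aligned}
F_{t+1}
&=\mathcal L^{tr}\big(w_t-\gamma g_t(\theta_t),\,\theta_t\big)+O(\alpha\beta)\\
&=F_t-\gamma\big\langle G_t(\theta_t),g_t(\theta_t)\big\rangle+O(\gamma^2+\alpha\beta).
\end{aligned} \tag{6}
$$

The first line uses (5) and (b). The second is Taylor's formula, whose remainder is $O(\gamma^2)$ by (c) and (a).

By (1), the inner product has expectation $\mathbb E\|G_t(\theta_t)\|^2$. By (5) and (a), this equals $\mathbb E\|G_t(\theta_{t+1})\|^2+O(\alpha\beta)$. Take expectations in (6), sum over $0\le t<T$ and divide by $\gamma T$:

$$
W_T=\frac{\mathbb E[F_0-F_T]}{\gamma T}+O\!\left(\gamma+\frac{\alpha\beta}{\gamma}\right).
$$

Since $F_0-F_T\le2C_1C_2$, this proves (4).

Under (2), squaring (3) gives the rate for $V_T$. Also $\gamma T=c''\log T$, while $\gamma$ and $\alpha\beta/\gamma=(c/c'')\beta$ are both $o(1/\log T)$. This gives the rate for $W_T$. ∎

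### A.2 Proof of Theorem 2

Fact (a) is unchanged, and (b) holds with Lipschitz constant $C_1\rho_1+\tilde\delta_1C_2$ in $w$. So (3), the reduction to $\gamma\le1$, (5) and the first line of (6) follow as before. Only the Taylor step used (c).

Put $v=w_t-\gamma g_t(\theta_t)$. Since $\|v-w_t\|\le\gamma C_1\rho_1$, replacing $P_z(v,\theta_t)$ by $P_z(w_t,\theta_t)$ changes each weight by at most $\gamma\tilde\delta_1C_1\rho_1$. As $|L_z|\le C_2$,

$$
\mathcal L^{tr}(v,\theta_t)\le\mathbb E_z\big[P_z(w_t,\theta_t)L_z(v)\big]+\gamma\rho_1\tilde\delta_1C_1C_2 .
$$

The function $u\mapsto\mathbb E_z[P_z(w_t,\theta_t)L_z(u)]$ has value $F_t$ and gradient $G_t(\theta_t)$ at $u=w_t$, and its gradient is $C_1\rho_2$-Lipschitz. Taylor's formula for this function therefore replaces (6) by

$$
F_{t+1}\le F_t-\gamma\big\langle G_t(\theta_t),g_t(\theta_t)\big\rangle+\gamma\rho_1\tilde\delta_1C_1C_2+O(\gamma^2+\alpha\beta).
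$$

Taking expectations, summing and dividing by $\gamma T$ as in A.1 gives (4) with the added term $\rho_1\tilde\delta_1C_1C_2$. The rates under (2) follow by the same substitution. ∎
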